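\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\M}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}[1]{\mathcal{D}(#1)}
\newcommand{\err}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1.}\ }
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Sharp Normwise Bounds for Monte Carlo Estimators\\
of the Diagonal of a Real Symmetric Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
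The diagonal of a real symmetric matrix can be estimated from $N$ products with standard or sparse Rademacher vectors. Hallman, Ipsen and Saibaba bounded the largest error in the diagonal elements from above. We prove upper and lower tail bounds that apply to each individual matrix, and whose exponents agree asymptotically. For small tolerances $t$ and failure probabilities $\delta$, they show that the minimal sampling amount is $(2+o(1))\,t^{-2}\max_i v_i\ln(i/\delta)$, where $v_1\ge v_2\ge\cdots$ are the single-sample variances of the elements. The bounds do not depend explicitly on the matrix dimension. For standard Rademacher vectors, we also determine all moments of the error up to absolute constants, with no restriction on $N$. When the intrinsic dimension is large compared to $N+\ln(1/\delta)$, this estimator is worst-case optimal among all adaptive algorithms, including the leading constant. For every sequence of bounds on the offdiagonal column norms, we find the optimal number of products up to a constant factor and an additive term $\ln(2/\delta)$.
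\end{abstract}

\noindent\textbf{AMS subject classification.} 65C05, 65F50, 60E15, 68Q17, 68W20

\section{Introduction}
We analyze the accuracy of the diagonal of
\begin{equation}\label{e_mc}
\widehat{\M A}=\frac1N\sum_{k=1}^N\M A\M w_k\M w_k^\top
\end{equation}
as an estimate for the diagonal of a symmetric matrix $\M A\in\R^{n\times n}$, where the $\M w_k$ are independent standard or sparse Rademacher vectors. Since it requires only $N$ products with $\M A$, the estimator is used for matrices that are too expensive to form, such as spectral projectors \cite{BKS07} and Hessians \cite{Yao21}. If every diagonal element has to be reliable, then the relevant quantity is the normwise error
\[
\err\equiv\|\D{\widehat{\M A}}-\D{\M A}\|_2=\max_{1\le i\le n}|\widehat a_{ii}-a_{ii}|,
\]
where $\D{\M A}$ denotes the diagonal part of $\M A$.

\paragraph{Literature review.}
The estimator goes back to Bekas, Kokiopoulou and Saad \cite{BKS07}. The main result of Hallman, Ipsen and Saibaba \cite[Theorems 3.2 and 3.5]{HIS23} is
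\begin{equation}\label{e_his}
\Prob[\err\ge t]\le 8d\,\exp\left(\frac{-Nt^2}{2(K_1+tK_2/3)}\right),
\end{equation}
where $K_1$ is a largest variance, $K_2$ a largest absolute row sum, and $d\le n$ an intrinsic dimension (section~\ref{s_setup}). For standard Rademacher vectors, a union bound over the componentwise bounds in \cite{BN22} and \cite[Theorem 5.3]{HIS23} removes $K_2$, at the price of a factor $n$. A footnote in \cite{DM23} credits Hallman with replacing $n$ by an intrinsic dimension. We therefore regard the upper tail bound for standard Rademacher vectors as known.

For the Euclidean norm of the vector of errors, Dharangutte and Musco \cite{DM23} proved a dimension-free bound, and Amsel et al.\ \cite{Ams26} showed that its rate is optimal among adaptive algorithms. Low-rank approximation reduces the variance when the singular values decay \cite{BN22,ETW24}.

The closest recent work on the largest error is by Liaw, Mehta, Velegkas and Zhou \cite{LMVZ26}. Specialized to matrices of bounded Frobenius norm, their results say that $\Theta(\min\{n,\sqrt{\ln(1/\epsilon)}/\epsilon\})$ products are necessary and sufficient for an error of order $\epsilon$ with constant probability. Their algorithm computes exactly those elements whose estimated variances are largest, an idea that we use in section~\ref{s_corr}.

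The lower bounds in these papers concern worst-case matrices and hold up to constant factors. We are not aware of earlier lower bounds on $\err$ that match the upper bounds for each matrix, or that identify the leading constant.

\subsection{Contributions and overview}
Following the background material (section~\ref{s_back}), we derive tail bounds (section~\ref{s_tail}), moment bounds (section~\ref{s_mom}) and bounds for arbitrary algorithms (section~\ref{s_opt}), and compare them with \eqref{e_his} on examples (section~\ref{s_ex}). The contributions are the following.
\begin{enumerate}
\item We replace \eqref{e_his} by two-sided bounds with the sharp exponent, for standard and sparse Rademacher vectors (Theorems~\ref{t_std}, \ref{t_sparse}). In the range of small tolerances and failure probabilities, they give the minimal sampling amount of each matrix to within a factor $1\pm\eta$, for any $\eta>0$ (Corollary~\ref{c_amount}). Either of the terms $K_2$ and $\ln d$ can make the amount derived from \eqref{e_his} too large by an unbounded factor.
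\item For standard Rademacher vectors we determine every moment of $\err$ up to absolute constants, for all $\M A$ and all $N$ (Theorem~\ref{t_mom}). This includes the range in which union bounds have the wrong order.
\item We prove a lower bound with the sharp constant for all adaptive algorithms (Theorem~\ref{t_lower}). If $d$ is large compared to $N+\ln(1/\delta)$, then the best possible worst-case error in terms of $K_1$ and $d$ is $(1+o(1))\sqrt{2K_1\ln(d/\delta)/N}$, and \eqref{e_mc} attains it (Corollary~\ref{c_minimax}).
\item We extend the matching bounds of \cite{LMVZ26} from a single constraint on the Frobenius norm to arbitrary constraints on the sorted offdiagonal column norms (Theorem~\ref{t_corr}, Corollary~\ref{c_cost}).
\end{enumerate}

\section{Background}\label{s_back}
We fix the notation (section~\ref{s_not}), state two published inequalities (section~\ref{s_conc}), and bound the error in a single element (section~\ref{s_setup}).

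\subsection{Notation}\label{s_not}
The offdiagonal part of $\M A$ is $\M B\equiv\M A-\D{\M A}$, with elements $b_{ij}$, columns $\M b_i$ and column norms $\sigma_i\equiv\|\M b_i\|_2$. The diagonal matrix formed from a vector $\M x$ is $\diag(\M x)$, and $\preceq$ is the positive semidefinite order. For a random variable $Y$ we write $\|Y\|_{L^p}\equiv(\E|Y|^p)^{1/p}$. Constants $C(\eta)$ and $c(\eta)$ depend on $\eta$ alone, and can differ between statements.

\subsection{Concentration inequalities}\label{s_conc}
The first inequality is a converse of Bernstein's inequality \cite[Lemma 8.1]{LT91}.

\begin{theorem}[Kolmogorov's lower bound]\label{t_kol}
For every $\gamma>0$ there is a $\kappa>0$ with the following property. Let $Y_1,\dots,Y_N$ be independent with zero mean, $|Y_k|\le a$, and $V\equiv\sum_k\E[Y_k^2]>0$. If $\tau>0$ satisfies $\tau^2\ge\kappa V$ and $\kappa\tau a\le V$, then
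\[
\Prob\Big[\sum_kY_k>\tau\Big]\ge\exp\left(-(1+\gamma)\frac{\tau^2}{2V}\right).
\]
\end{theorem}

The second combines symmetrization \cite[Section 6.1]{LT91} with the contraction principle \cite[Theorem 4.12]{LT91}, each of which contributes a factor of 2.

\begin{theorem}\label{t_contr}
Let $\M y_1,\dots,\M y_N$ be independent bounded random vectors with elements $y_{ki}$, and let $\varepsilon_1,\dots,\varepsilon_N$ be independent random signs, independent of the $\M y_k$. For $p\ge1$,
\[
\Big\|\max_i\Big|\sum_k\big(|y_{ki}|-\E|y_{ki}|\big)\Big|\Big\|_{L^p}
\le4\,\Big\|\max_i\Big|\sum_k\varepsilon_ky_{ki}\Big|\Big\|_{L^p}.
\]
\end{theorem}

If the probabilities of independent events sum to at least $x$, then their union has probability at least $1-e^{-x}$. We use this together with
\begin{equation}\label{e_elem}
1-e^{-x}\ge\tfrac12\min\{1,x\}\quad(x\ge0),\qquad
1-e^{-4x}\ge1.7\,x\quad(0\le x\le\tfrac12).
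\end{equation}

\subsection{Setup for the analysis}\label{s_setup}
Throughout, $s=1$ or $s\ge2$. The elements $w_{ki}$ of the vectors $\M w_k$ are independent. They equal $\pm\sqrt s$ with probability $1/(2s)$ each, and are zero otherwise. Standard Rademacher vectors correspond to $s=1$. The error in element $i$ is
\[
X_i\equiv\widehat a_{ii}-a_{ii}=\frac1N\sum_{k=1}^N\left(a_{ii}(w_{ki}^2-1)+w_{ki}\,\M b_i^\top\M w_k\right).
\]
We associate with it the variance of one summand and a scale parameter,
\[
v_i\equiv\sigma_i^2+(s-1)a_{ii}^2,\qquad
g_i\equiv\max\left\{\sqrt s\,\sigma_i,\ s\|\M b_i\|_\infty,\ (s-1)|a_{ii}|\right\},
\]
and number the indices so that $v_1\ge\cdots\ge v_n$. If $v_i=0$ then $X_i=0$, and such indices are omitted from all tail bounds. The constants in \eqref{e_his} are
\[
K_1=v_1,\qquad K_2=\|s\M A-\D{\M A}\|_\infty,\qquad d=\frac{v_1+\cdots+v_n}{v_1}.
\]
The definitions imply
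\begin{equation}\label{e_gv}
\sqrt{v_i/2}\le g_i\le\min\{s\sqrt{v_i},\,K_2\},\qquad v_i\le K_1\min\{1,d/i\}.
\end{equation}
For $s=1$ we have $v_i=\sigma_i^2$ and $g_i=\sigma_i$.

\begin{lemma}\label{l_one}
Let $\M w$ be distributed like $\M w_1$, let $a\in\R$, and let $\M b\in\R^n$ have $b_i=0$. Let $v,g>0$ satisfy $v\ge\|\M b\|_2^2+(s-1)a^2$ and $g\ge\max\{\sqrt s\|\M b\|_2,s\|\M b\|_\infty,(s-1)|a|\}$. The mean $X$ of $N$ independent copies of $\xi\equiv a(w_i^2-1)+w_i\M b^\top\M w$ satisfies
\begin{equation}\label{e_one}
\Prob[|X|>t]\le2\exp\left(\frac{-Nt^2}{2(v+gt)}\right),\qquad t>0,
\end{equation}
and for $s=1$ the term $gt$ can be dropped. Moreover,
\begin{equation}\label{e_four}
s\,\E[(\M b^\top\M w)^4]\le4g^2\|\M b\|_2^2,\qquad\text{and}\qquad
\E[(\M b^\top\M w)^4]\le3\|\M b\|_2^4\quad\text{if }s=1.
\end{equation}
\end{lemma}

\begin{proof}
Both parts of \eqref{e_four} follow from $\E[(\M b^\top\M w)^4]=3\|\M b\|_2^4+(s-3)\sum_jb_j^4$. For $s=1$ the variable $\xi$ is distributed like $\M b^\top\M w$. Hence $\E e^{\lambda\xi}\le e^{\lambda^2v/2}$, and Chernoff's bound gives the claim.

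Let $s\ge2$ and $x\equiv|\lambda|g<1$. Conditioning on $w_i$ gives
\[
\E e^{\lambda\xi}=\E e^{\lambda a(w_i^2-1)}+\frac1s\,e^{\lambda(s-1)a}\left(\E e^{\lambda\sqrt s\,\M b^\top\M w}-1\right).
\]
The variable $a(w_i^2-1)$ has zero mean, variance $(s-1)a^2$, and magnitude at most $g$. The exponential series bounds the first term by $1+\lambda^2(s-1)a^2/(2(1-x))$. In the second term, $\E e^{\lambda\sqrt s\,\M b^\top\M w}\le e^\psi$, where
\[
\psi\equiv\frac1s\sum_j\big(\cosh(\lambda sb_j)-1\big)\le\frac{s\lambda^2\|\M b\|_2^2}{2}\left(1+\frac{x^2}{10}\right)\le0.55\,x^2.
\]
Since $e^\psi-1\le\psi(1+2\psi/3)$ for $\psi\le0.55$, the second term is at most
\[
\tfrac12\lambda^2\|\M b\|_2^2\,e^{x+x^2/2}\le\frac{\lambda^2\|\M b\|_2^2}{2(1-x)}.
\]
Thus $\E e^{\lambda\xi}\le\exp\big(\lambda^2v/(2(1-x))\big)$, and Chernoff's bound with $\lambda=\pm t/(v+gt)$ gives \eqref{e_one}.
\end{proof}

\section{Two-sided tail bounds}\label{s_tail}
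We first state the bounds for standard Rademacher vectors (section~\ref{s_std}). Then we prove them for all sparsity levels and deduce the minimal sampling amount (section~\ref{s_sparse}).

\subsection{Standard Rademacher vectors}\label{s_std}

\begin{theorem}\label{t_std}
Let $\M A\in\R^{n\times n}$ be symmetric and not diagonal, and let $s=1$. For all $N\ge1$ and $t>0$,
\[
\Prob[\err>t]\le2\sum_i\exp\left(-\frac{Nt^2}{2\sigma_i^2}\right).
\]
For every $0<\eta<1$ there is a $C=C(\eta)\ge1$ such that $Nt^2\ge C\sigma_1^2$ implies
\[
\Prob[\err>t]\ge\min\Bigg\{\frac12,\ \sum_{i:\ \sigma_i\ge Ct}\exp\left(-(1+\eta)\frac{Nt^2}{2\sigma_i^2}\right)\Bigg\}.
\]
\end{theorem}

\begin{proof}
Set $s=1$ in Theorem~\ref{t_sparse}.
\end{proof}

Let $K\ge\sigma_1^2$ and $\ell\equiv Nt^2/(2K)\ge1$. Since $xe^{-\ell x}\le e^{-\ell}$ for $x\ge1$, the upper bound implies
\begin{equation}\label{e_intdim}
\Prob[\err>t]\le\frac{2\|\M B\|_F^2}{K}\exp\left(-\frac{Nt^2}{2K}\right).
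\end{equation}
With $K=K_1$ the factor in front is $2d$. Hence the upper bound is smaller than \eqref{e_his} whenever the latter is less than one.

The main assertion is the lower bound. All errors $X_i$ are functions of the same random vectors, and the columns of $\M B$ can be nearly parallel. Nevertheless, for every matrix, the elements with $\sigma_i\ge Ct$ fail as often as if they were independent, up to a factor $1+\eta$ in the exponent.

\subsection{Sparse Rademacher vectors}\label{s_sparse}

\begin{theorem}\label{t_sparse}
Let $\M A\in\R^{n\times n}$ be symmetric and not diagonal, and let $s=1$ or $s\ge2$. For all $N\ge1$ and $t>0$,
\begin{equation}\label{e_up}
\Prob[\err>t]\le2\sum_i\exp\left(\frac{-Nt^2}{2(v_i+g_it)}\right),
\end{equation}
where $g_it$ can be dropped for $s=1$. For every $0<\eta<1$ there is a $C=C(\eta)\ge1$, independent of $\M A$, $n$ and $s$, such that $Nt^2\ge Cv_1$ implies
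\begin{equation}\label{e_low}
\Prob[\err>t]\ge\min\Bigg\{\frac12,\ \sum_{i:\ v_i\ge Cg_it}\exp\left(-(1+\eta)\frac{Nt^2}{2v_i}\right)\Bigg\}.
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{l_one} and a union bound give \eqref{e_up}. For \eqref{e_low} we find a set of indices that interact only weakly with each other, and then condition on all other indices.

Put $\gamma\equiv\eta/20$, $r\equiv\lceil8/\gamma^2\rceil$ and $T\equiv2/\sqrt\gamma$. Below, $C$ is taken sufficiently large in terms of $\eta$. Abbreviate
\[
\ell_i\equiv\frac{Nt^2}{2v_i}\ge\frac C2,\qquad q_i\equiv e^{-(1+\eta)\ell_i}\le\frac12.
\]
Let $\mu$ be the right side of \eqref{e_low}. We may assume $\mu>0$.

\step{1. Selection of indices}
Since $q_i\le1/2$, there is a set $J$ of indices with $v_i\ge Cg_it$ such that $\mu\le\sum_{i\in J}q_i\le2\mu$. Following the switching argument of Lov\'asz \cite{Lov66}, partition $J$ into $r$ classes, possibly empty, so as to minimize the sum of $b_{ij}^2$ over all pairs in a common class. Because $\M B$ is symmetric, an index $i$ has a weight $\sum_jb_{ij}^2$ to its own class that is no larger than its weight to any other class. Otherwise, moving $i$ would decrease the sum. Let $I$ be a class with the largest value of $Q\equiv\sum_{i\in I}q_i$. Then
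\begin{equation}\label{e_I}
\frac\mu r\le Q\le2\mu,\qquad\sum_{j\in I}b_{ij}^2\le\frac{\sigma_i^2}{r}\quad(i\in I).
\end{equation}

\step{2. Splitting the error}
For $i\in I$ set $Z_{ki}\equiv\sum_{j\notin I}b_{ij}w_{kj}$, and write $X_i=U_i+R_i$ with
\begin{equation}\label{e_split}
U_i\equiv\frac1N\sum_k\left(a_{ii}(w_{ki}^2-1)+w_{ki}Z_{ki}\right),\qquad
R_i\equiv\frac1N\sum_kw_{ki}\sum_{j\in I}b_{ij}w_{kj}.
\end{equation}
We have $v_i/r+\gamma g_it\le\gamma^2v_i/4$ for $C\ge8/\gamma$. Lemma~\ref{l_one} with $a=0$ and \eqref{e_I} give
\[
\Prob[|R_i|>\gamma t]\le2\exp\left(\frac{-N\gamma^2t^2}{2(v_i/r+\gamma g_it)}\right)\le2e^{-4\ell_i}\le\frac{q_i}4.
\]
Therefore
\begin{equation}\label{e_R}
\Prob\Big[\max_{i\in I}|R_i|>\gamma t\Big]\le\frac Q4\le\frac\mu2.
\end{equation}

\step{3. Conditional variances}
Let $\F$ be the $\sigma$-algebra generated by all $w_{kj}$ with $j\notin I$. Define $Z'_{ki}\equiv Z_{ki}$ if $\sqrt s\,|Z_{ki}|\le Tg_i$, and $Z'_{ki}\equiv0$ otherwise. Set
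\[
V_i\equiv\sum_k\left((s-1)a_{ii}^2+(Z'_{ki})^2\right).
\]
From \eqref{e_I} we get $(1-\gamma)\sigma_i^2\le\E[Z_{ki}^2]\le\sigma_i^2$, and from \eqref{e_four}
\[
\E\big[Z_{ki}^2-(Z'_{ki})^2\big]\le\frac{s\,\E[Z_{ki}^4]}{T^2g_i^2}\le\gamma\sigma_i^2.
\]
Hence $(1-2\gamma)Nv_i\le\E[V_i]\le Nv_i$. Furthermore $\Var[V_i]\le N\E[Z_{1i}^4]\le4Ng_i^2v_i$, and
\[
\frac{Nv_i}{g_i^2}=\frac{Nt^2}{v_i}\left(\frac{v_i}{g_it}\right)^2\ge C^3.
\]
Call $i$ \emph{good} if $(1-3\gamma)Nv_i\le V_i\le2Nv_i$. By Chebyshev's inequality, $i$ fails to be good with probability at most $4/(\gamma^2C^3)\le1/20$. By Markov's inequality, the $\F$-measurable event
\begin{equation}\label{e_good}
\sum_{i\in I\ \mathrm{good}}q_i\ge Q/2
\end{equation}
has probability at least $9/10$.

\step{4. Conditional tails}
Condition on $\F$, and let $i$ be good. Write $NU_i=S_i+S_i'$ with
\[
S_i\equiv\sum_k\left(a_{ii}(w_{ki}^2-1)+w_{ki}Z'_{ki}\right),\qquad
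S_i'\equiv\sum_kw_{ki}(Z_{ki}-Z'_{ki}).
\]
Reversing the signs of those $w_{ki}$ for which $Z'_{ki}\ne Z_{ki}$ preserves $S_i$ and negates $S_i'$. With $\tau\equiv(1+\gamma)Nt$, this implies
\[
\Prob[NU_i>\tau\mid\F]\ge\tfrac12\,\Prob[S_i>\tau\mid\F].
\]
The summands of $S_i$ are conditionally independent with zero mean. They are bounded by $(1+T)g_i$, and their variances sum to $V_i$. Since
\[
\frac{\tau^2}{V_i}\ge\ell_i\ge\frac C2,\qquad\frac{\tau(1+T)g_i}{V_i}\le\frac{2(1+T)}{C},
\]
Theorem~\ref{t_kol} applies. From $(1+\gamma)^3/(1-3\gamma)\le1+10\gamma=1+\eta/2$ we obtain
\begin{equation}\label{e_cond}
\Prob[U_i>(1+\gamma)t\mid\F]\ge\tfrac12e^{-(1+\eta/2)\ell_i}\ge\tfrac12e^{\eta C/4}q_i\ge8rq_i.
\end{equation}

\step{5. Combining the bounds}
Given $\F$, the variable $U_i$ depends only on $w_{1i},\dots,w_{Ni}$. Thus the $U_i$, $i\in I$, are conditionally independent. On the event \eqref{e_good}, the probabilities in \eqref{e_cond} sum to at least $4rQ\ge4\mu$. By \eqref{e_elem}, some $U_i$ then exceeds $(1+\gamma)t$ with conditional probability at least $1.7\mu$. Together with \eqref{e_R} this gives
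\[
\Prob[\err>t]\ge0.9\cdot1.7\,\mu-0.5\,\mu\ge\mu.\qedhere
\]
\end{proof}

We now determine the sampling amount. Let $N_*(t,\delta)$ be the smallest positive integer such that $\Prob[\err>t]\le\delta$ for all $N\ge N_*(t,\delta)$. The choice $t=\epsilon\|\D{\M A}\|_2$ corresponds to the normwise $(\epsilon,\delta)$ estimators of \cite{HIS23}.

\begin{corollary}\label{c_amount}
Let $\M A$ and $s$ be as in Theorem~\ref{t_sparse}, let $0<\delta<1/2$ and $t>0$, and define
\[
\Gamma\equiv\max_iv_i\ln(i/\delta),\qquad H\equiv\max_ig_i\ln(i/\delta).
\]
For every $0<\eta<1$ there is a $c=c(\eta)>0$ such that $K_1+tH\le c\,\Gamma$ implies
\[
(1-\eta)\frac{2\Gamma}{t^2}\le N_*(t,\delta)\le(1+\eta)\frac{2\Gamma}{t^2}.
\]
\end{corollary}

\begin{proof}
We take $c\le1/2$ sufficiently small in terms of $\eta$. Let $j$ attain the maximum in $\Gamma$. Then $\ln(j/\delta)\ge\Gamma/K_1\ge1/c$. By \eqref{e_gv}, $H\ge\sqrt{v_j/2}\,\ln(j/\delta)\ge\sqrt\Gamma$, hence $t^2\le c^2\Gamma$.

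\step{1. Upper bound}
We have $v_i\le c\Gamma$ and $g_it\le tH/\ln2\le2c\Gamma$, so that
\[
\frac{\Gamma+tH}{v_i+g_it}\ge\max\left\{\ln(i/\delta),\frac1{3c}\right\}.
\]
Let $\gamma\equiv\eta/4$ and $N\ge2(1+2\gamma)(\Gamma+tH)/t^2$. Then \eqref{e_up} is at most
\[
2e^{-\gamma/(3c)}\sum_i(\delta/i)^{1+\gamma}\le2e^{-\gamma/(3c)}(1+1/\gamma)\,\delta\le\delta.
\]
Thus $N_*\le2(1+\eta/2)(1+c)\Gamma/t^2+1\le2(1+\eta)\Gamma/t^2$.

\step{2. Lower bound}
Let $N\equiv\lfloor2(1-\eta)\Gamma/t^2\rfloor$, and let $C$ be the constant in Theorem~\ref{t_sparse}. Then $Nt^2\ge(1-\eta)\Gamma\ge CK_1$. For $j/2<i\le j$ we have $\ln(j/\delta)\le2\ln(i/\delta)$, and therefore
\[
g_it\le\frac{c\Gamma}{\ln(i/\delta)}\le2cv_j\le\frac{v_i}C.
\]
These indices contribute at least $\frac j2(\delta/j)^{1-\eta^2}\ge\frac\delta2e^{\eta^2/c}>\delta$ to the sum in \eqref{e_low}. Hence $\Prob[\err>t]>\delta$, and $N_*\ge N+1$.
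\end{proof}

Corollary~\ref{c_amount} shows that the sampling amount is governed by the whole sequence of variances, and not by $K_2$ or $d$. Expressions of the form $\max_iv_i\ln(i+1)$ are familiar from maxima of independent Gaussian variables, see \cite{vH17}.

\begin{remark}[The hypothesis is dimension free]
Let $\delta\le1/e$. Then \eqref{e_gv} implies
\[
K_1\ln(1/\delta)\le\Gamma\le K_1\ln(d/\delta),\qquad H\le3s\sqrt{\Gamma\ln(d/\delta)}.
\]
For the bound on $H$, use $\ln(i/\delta)\le2\ln(d/\delta)$ if $i\le d^2$. If $i>d^2$, use $v_i\le K_1i^{-1/2}$ and $i^{-1/4}\ln(i/\delta)\le3\ln(1/\delta)$. Thus Corollary~\ref{c_amount} applies whenever $\delta$ is small and $2\Gamma/t^2$ exceeds a large multiple of $s^2\ln(d/\delta)$, both in terms of $\eta$ only.
\end{remark}

\section{Moment bounds for all sampling amounts}\label{s_mom}
The lower bound in Theorem~\ref{t_std} leaves out the columns whose norms are small compared to $t$. For these, the dependence among the errors matters. We account for it with a term that is linear in the random vectors, and obtain a result without restrictions.

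\begin{theorem}\label{t_mom}
Let $\M A\in\R^{n\times n}$ be symmetric and not diagonal, let $s=1$, and define
\[
\Theta\equiv\max_i\sigma_i\min\left\{1,\sqrt{\frac{\ln(i+1)}N}\right\},\qquad
W_p\equiv\big\|\,\|\M B\overline{\M w}\|_\infty\big\|_{L^p},\qquad
\overline{\M w}\equiv\frac1N\sum_{k=1}^N\M w_k.
\]
There is an absolute constant $c>0$ such that, for all $N\ge1$ and $p\ge1$,
\[
c\,(\Theta+W_p)\le\|\err\|_{L^p}\le5\Theta+7W_p.
\]
\end{theorem}

\begin{proof}
We bound three groups of indices from above, and then each of the two terms from below.

\step{1. Indices with $\ln(i+1)>N$}
Here $\sigma_i\le\Theta$. We have $|X_i|\le\frac1N\sum_k|\M b_i^\top\M w_k|$ and $\E|\M b_i^\top\M w_k|\le\sigma_i$. Apply Theorem~\ref{t_contr} to $\M y_k=\M B\M w_k/N$, and note that $\varepsilon_k\M w_k$ is distributed like $\M w_k$. This shows that the maximum of these $|X_i|$ has $L^p$ norm at most $\Theta+4W_p$.

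\step{2. Indices with $i\le e^p$}
Each $X_i$ is distributed like $(\M B\overline{\M w})_i$. The maximum over this group therefore has $L^p$ norm at most $(e^pW_p^p)^{1/p}=eW_p$.

\step{3. Remaining indices}
Here $i>e^p$ and $\sigma_i^2\le N\Theta^2/\ln(i+1)$. Let $Y$ be the maximum of $|X_i|/\Theta$ over this group. For $u\ge3$, Lemma~\ref{l_one} gives
\[
\Prob[Y>u]\le\sum_{i>e^p}2(i+1)^{-u^2/2}\le2e^{-pu^2/4}\sum_{i\ge1}(i+1)^{-2}\le2e^{-pu^2/4}.
\]
Since $u\le e^{u^2/8}$ and $1/u\le u/9$ for $u\ge3$,
\[
\E[Y^p]\le3^p+\frac29\int_3^\infty pu\,e^{-pu^2/8}\,du\le3^p+1\le4^p.
\]
Adding the bounds for the three groups proves the upper bound.

\step{4. Lower bound by $W_p$}
We use the random partition from the standard proof of decoupling \cite[Section 6.1]{Ver18}. For an arbitrary subset $I$ of indices, define $Z_{ki}$, $U_i$, $R_i$ and $\F$ as in the proof of Theorem~\ref{t_sparse}. Reversing the signs of all $w_{kj}$ with $j\notin I$ turns $(R_i+U_i)_{i\in I}$ into $(R_i-U_i)_{i\in I}$. The triangle inequality gives $\|\max_{i\in I}|U_i|\|_{L^p}\le\|\err\|_{L^p}$.

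Let $U_i'\equiv\frac1N\sum_k\varepsilon_kZ_{ki}$, with independent random signs $\varepsilon_k$ that are common to all $i$. Given $\F$, the variables $U_i'$ and $U_i$ have the same distribution, and the $U_i$ are independent. A union bound and \eqref{e_elem} give, for $u>0$,
\[
\Prob\Big[\max_{i\in I}|U_i'|>u\Bigm|\F\Big]
\le\min\Big\{1,\sum_{i\in I}\Prob[|U_i|>u\mid\F]\Big\}
\le2\,\Prob\Big[\max_{i\in I}|U_i|>u\Bigm|\F\Big].
\]
Let $\M B_I$ retain the elements $b_{ij}$ with $i\in I$, $j\notin I$, and be zero elsewhere. Then $\max_{i\in I}|U_i'|$ is distributed like $\|\M B_I\overline{\M w}\|_\infty$, whose $L^p$ norm is consequently at most $2\|\err\|_{L^p}$. The average of $\M B_I$ over all subsets $I$ is $\M B/4$. Hence $W_p\le8\|\err\|_{L^p}$.

\step{5. Lower bound by $\Theta$}
Let $C$ be the constant of Theorem~\ref{t_std} for $\eta=1/2$. Let $j$ attain the maximum in $\Theta$, and put $t\equiv\Theta/C$. Then $\sigma_i\ge Ct$ for $i\le j$, and $Nt^2\le\sigma_j^2\ln(j+1)$. If $Nt^2\ge C\sigma_1^2$, then the sum in the lower bound of Theorem~\ref{t_std} is at least $j(j+1)^{-3/4}\ge1/2$, so $\E[\err]\ge t/2$.

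Otherwise $t<\sqrt C\sigma_1/\sqrt N$. The Rademacher sum $X_1$ has variance $\sigma_1^2/N$ and satisfies $\E[X_1^4]\le3(\E[X_1^2])^2$. H\"older's inequality gives $\E|X_1|\ge\sigma_1/\sqrt{3N}\ge t/\sqrt{3C}$. In both cases $\|\err\|_{L^p}\ge\E[\err]$ is at least an absolute multiple of $\Theta$.
\end{proof}

Neither term can be omitted. For $N=1$ the error equals $\|\M B\overline{\M w}\|_\infty$, and can be much larger than $\Theta\le\sigma_1$. Section~\ref{s_ex} contains an example in which $\Theta$ dominates.

\section{Optimality among all algorithms}\label{s_opt}
We prove a lower bound for arbitrary algorithms (section~\ref{s_lower}), and match it with a corrected Monte Carlo estimator (section~\ref{s_corr}). Throughout this section $s=1$.

An \emph{algorithm with $N$ products} multiplies $\M A$ by at most $N$ vectors, and returns estimates of the diagonal elements. Each vector can depend measurably on the earlier products and on internal random numbers. Its \emph{error} is the largest absolute error in an element. For a sequence $\M\sigma$ with $\sigma_1\ge\cdots\ge\sigma_n\ge0$, let $\mathcal A(\M\sigma)$ be the class of symmetric matrices whose $i$th largest offdiagonal column norm is at most $\sigma_i$, $1\le i\le n$. Define
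\[
\Gamma_m\equiv\max_{i>m}\sigma_i^2\ln(i/\delta),\qquad\text{with }\Gamma_m\equiv0\text{ for }m\ge n.
\]

\subsection{Lower bound}\label{s_lower}
Gaussian matrices are the customary hard instances for products with adaptively chosen vectors \cite{SER18,Ams26}, and the conditional covariance of their diagonal is the tool in \cite{LMVZ26}. We add a diagonal with a much larger variance. This produces the sharp constant, also when $N$ is far below the dimension.

\begin{theorem}\label{t_lower}
For every $0<\eta<1$ there is a $C=C(\eta)\ge1$ with the following property. Let $N\ge1$, $0<\delta\le1/2$, $m\ge C(N+\ln(1/\delta))$ and $\Gamma_m>0$. For every algorithm with $N$ products there is a matrix in $\mathcal A(\M\sigma)$ on which the error exceeds $(1-\eta)\sqrt{2\Gamma_m/N}$ with probability greater than $\delta$.
\end{theorem}

\begin{proof}
Let $j>m$ attain the maximum in $\Gamma_m$. Put $\gamma\equiv\eta/4$ and $L\equiv\ln(j/\delta)\ge\ln C$, where $C$ is sufficiently large in terms of $\eta$.

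\step{1. Random matrix}
A symmetric $j\times j$ matrix with offdiagonal column norms at most $\sigma_j$ belongs to $\mathcal A(\M\sigma)$ after padding with zeros. It suffices to consider these matrices, and by scaling we may assume $\sigma_j^2=(1+\gamma)j$. Let
\[
\M A=\diag(\M x)+\M G,\qquad\M x\sim\mathcal N\Big(\M0,\frac j{\gamma N}\M I\Big),
\]
where $\M G$ is independent of $\M x$ and belongs to the Gaussian orthogonal ensemble (GOE). That is, $\M G$ is symmetric, with independent elements $\mathcal N(0,1)$ above the diagonal and $\mathcal N(0,2)$ on it. Fix the internal random numbers of the algorithm. After orthogonalizing and adding vectors if necessary, we may assume that it uses exactly $N$ orthonormal vectors $\M u_1,\dots,\M u_N\in\R^j$.

\step{2. Conditional distribution of $\M x$}
Let $\M P_k$ be the orthogonal projector onto the orthogonal complement of $\M u_1,\dots,\M u_{k-1}$. Since $\M A$ is symmetric, the earlier products determine $(\M I-\M P_k)\M A\M u_k$. The new information in product $k$ is
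\[
\M y_k\equiv\M P_k\M A\M u_k=\M P_k\diag(\M u_k)\M x+\M P_k\M G\M u_k.
\]
Given $\M x,\M y_1,\dots,\M y_{k-1}$, the compression of $\M G$ to the range of $\M P_k$ is again a GOE matrix. This is clear for $k=1$. For the induction step, choose an orthonormal basis of this range that starts with $\M u_k$. The GOE is orthogonally invariant, and $\M y_k$ reveals exactly the first column of the compression, which is independent of the trailing block.

Consequently $\M P_k\M G\M u_k$ is conditionally Gaussian on the range of $\M P_k$, with zero mean and covariance $\M P_k+\M u_k\M u_k^\top$. The inverse of the covariance on that range is $\M P_k-\frac12\M u_k\M u_k^\top\preceq\M I$. By Bayes' formula, the distribution of $\M x$ given all products is Gaussian with inverse covariance
\[
\frac{\gamma N}j\M I+\sum_k\diag(\M u_k)\big(\M P_k-\tfrac12\M u_k\M u_k^\top\big)\diag(\M u_k)\preceq\diag(\M\pi),
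\qquad\pi_i\equiv\frac{\gamma N}j+\sum_ku_{ki}^2.
\]
Thus $\M x$ is conditionally distributed like $\M z+\M z'$, where the elements $z_i\sim\mathcal N(0,1/\pi_i)$ are independent of each other and of $\M z'$.

\step{3. Error relative to $\M x$}
Set $\tau\equiv\frac{1-\gamma}{1+\gamma}\sqrt{2Lj/N}$, and let $\widehat x_i$ be the estimate returned for $a_{ii}$. Among intervals of equal length, the one centered at zero has the largest probability under the distribution of $z_i$. Conditioning on $\M z'$ gives
\[
\Prob\big[\max_i|\widehat x_i-x_i|\le\tau\bigm|\M y_1,\dots,\M y_N\big]\le\prod_i\big(1-\Prob[|z_i|>\tau]\big).
\]
Since $\sum_i\pi_i=(1+\gamma)N$, at least $\gamma j/2$ indices satisfy $\pi_i\le(1+\gamma)^2N/j$. For these, $\tau\sqrt{\pi_i}\le(1-\gamma)\sqrt{2L}$. The Gaussian tail at $(1-\gamma)\sqrt{2L}$ is of order $L^{-1/2}e^{-(1-\gamma)^2L}$, so $\Prob[|z_i|>\tau]\ge e^{-(1-\gamma)L}$ for large $L$. These probabilities sum to at least $\frac\gamma2e^{\gamma L}\delta\ge4\delta$. By \eqref{e_elem},
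\[
\Prob\big[\max_i|\widehat x_i-x_i|>\tau\big]\ge1.7\,\delta.
\]

\step{4. Exceptional events}
We have $\tau^2\ge CL/2$. For $C\ge16/\gamma^2$, some diagonal element of $\M G$ therefore exceeds $\gamma\tau$ in magnitude with probability at most $2je^{-\gamma^2\tau^2/4}\le2je^{-2L}\le\delta/4$. The squared offdiagonal column norms are chi-square with $j-1$ degrees of freedom. By Chernoff's bound, one of them exceeds $(1+\gamma)j$ with probability at most $je^{-\gamma^2j/8}$. This is at most $\delta/4$, because $j\ge C(1+\ln(1/\delta))$.

Hence, with probability at least $1.2\,\delta$, the padded matrix belongs to $\mathcal A(\M\sigma)$ and the error exceeds
\[
(1-\gamma)\tau=\frac{(1-\gamma)^2}{(1+\gamma)^{3/2}}\sqrt{\frac{2\sigma_j^2L}N}\ge(1-\eta)\sqrt{\frac{2\Gamma_m}N}.
\]
This holds for every value of the internal random numbers. Fubini's theorem yields the required matrix.
\end{proof}

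In terms of the parameters of \eqref{e_his}, the result reads as follows.

\begin{corollary}\label{c_minimax}
Let $K>0$, let $d\le n$ be an integer, and consider the symmetric matrices with $\max_i\|\M b_i\|_2^2\le K$ and $\|\M B\|_F^2\le Kd$. Let $\eta$, $C$, $N$ and $\delta$ be as in Theorem~\ref{t_lower}, and $d\ge1+C(N+\ln(1/\delta))$. On this class, \eqref{e_mc} guarantees
\[
\err\le\sqrt{2K\ln(2d/\delta)/N}
\]
with probability at least $1-\delta$. No algorithm with $N$ products guarantees an error of at most $(1-\eta)\sqrt{2K\ln(d/\delta)/N}$ with this probability.
\end{corollary}

\begin{proof}
The upper bound is \eqref{e_intdim}. For the lower bound apply Theorem~\ref{t_lower} with $m=d-1$, $\sigma_i^2=K$ for $i\le d$, and $\sigma_i=0$ for $i>d$.
\end{proof}

\subsection{A corrected Monte Carlo estimator}\label{s_corr}
The lower bound involves $\Gamma_m$, while the error of \eqref{e_mc} involves $\Gamma_0$. To remove the contribution of the largest columns, we recompute elements with large sample variance, as in \cite{LMVZ26}.

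\begin{definition}\label{d_corr}
Let $N,m\ge1$. From the products in \eqref{e_mc} form
\[
\widehat\sigma_i^2\equiv\frac1N\sum_k\big(w_{ki}(\M A\M w_k)_i-\widehat a_{ii}\big)^2,\qquad1\le i\le n.
\]
Select $2m$ indices with the largest $\widehat\sigma_i$, or all indices if $2m\ge n$. For each of them, replace $\widehat a_{ii}$ by $a_{ii}$, obtained from a product with the $i$th column of the identity. The error of this \emph{corrected estimator} is denoted by $\err_m$.
\end{definition}

The corrected estimator uses at most $N+2m$ products, and requires no knowledge of the column norms.

\begin{theorem}\label{t_corr}
Let $\M A\in\mathcal A(\M\sigma)$. For all $N,m\ge1$, $t>0$ and $0<\eta<1$,
\[
\Prob[\err_m>t]\le4\sum_{i>m}\exp\left(-(1-\eta)\frac{Nt^2}{2\sigma_i^2}\right)+5m\exp\left(-\frac{\eta^2N}{216}\right).
\]
\end{theorem}

\begin{proof}
The bound increases with the $\sigma_i$, so we may assume that these are the column norms of $\M B$. We may also assume $2m<n$. Put $\gamma\equiv\eta/3$ and $Y_i\equiv\frac1N\sum_k(\M b_i^\top\M w_k)^2$, so that $\widehat\sigma_i^2=Y_i-X_i^2$. If $\sigma_i=0$ then $Y_i=X_i=0$, and the events in steps 1 and 2 are empty.

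\step{1. Underestimated norms}
From $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and \eqref{e_four} follows, for $\lambda\ge0$,
\[
\E e^{-\lambda NY_i}\le\exp\big(-\lambda N\sigma_i^2+\tfrac32\lambda^2N\sigma_i^4\big).
\]
The choice $\lambda=\gamma/(6\sigma_i^2)$ gives $\Prob[Y_i<(1-\gamma/2)\sigma_i^2]\le e^{-\gamma^2N/24}$. Lemma~\ref{l_one} gives $\Prob[X_i^2>\gamma\sigma_i^2/2]\le2e^{-\gamma N/4}$. Hence
\begin{equation}\label{e_under}
\Prob[\widehat\sigma_i^2<(1-\gamma)\sigma_i^2]\le3e^{-\gamma^2N/24}.
\end{equation}

\step{2. Overestimated norms}
With an independent standard Gaussian $\zeta$,
\[
\E\exp\frac{\gamma(\M b_i^\top\M w_k)^2}{2\sigma_i^2}
=\E\exp\frac{\sqrt\gamma\,\zeta\,\M b_i^\top\M w_k}{\sigma_i}
\le\E e^{\gamma\zeta^2/2}=\frac1{\sqrt{1-\gamma}}\le\exp\frac\gamma{2(1-\gamma)}.
\]
Markov's inequality and $\widehat\sigma_i^2\le Y_i$ imply
\begin{equation}\label{e_over}
\Prob\Big[\widehat\sigma_i^2>\frac{\sigma_i^2}{1-\gamma}+\frac{t^2}\gamma\Big]\le\exp\left(-\frac{Nt^2}{2\sigma_i^2}\right).
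\end{equation}

\step{3. Large columns that are not selected}
Suppose that the event in \eqref{e_under} occurs for no $i\le m$, and the event in \eqref{e_over} for no $i>2m$. If some $i\le m$ is not selected, then some $l>2m$ is selected, and $\widehat\sigma_i\le\widehat\sigma_l$. Therefore
\[
\sigma_i^2\le\frac{\sigma_{2m}^2}{(1-\gamma)^2}+\frac{t^2}{\gamma(1-\gamma)}\le(1-\gamma)\rho^2+\gamma\rho^2=\rho^2,
\qquad\rho^2\equiv\max\left\{\frac{\sigma_{2m}^2}{(1-\gamma)^3},\frac{2t^2}{\gamma^2}\right\}.
\]
The set $\{i\le m:\sigma_i\le\rho\}$ is deterministic. By Lemma~\ref{l_one} and $(1-\gamma)^3\ge1-\eta$, it contains an index with $|X_i|>t$ with probability at most
\[
2me^{-Nt^2/(2\rho^2)}\le2\sum_{m<i\le2m}\exp\left(-(1-\eta)\frac{Nt^2}{2\sigma_i^2}\right)+2me^{-\gamma^2N/4}.
\]

\step{4. Combining the bounds}
To this probability add \eqref{e_under} for $i\le m$, \eqref{e_over} for $i>2m$, and the bound $2e^{-Nt^2/(2\sigma_i^2)}$ on $\Prob[|X_i|>t]$ for $i>m$.
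\end{proof}

Finally, we determine the optimal cost. Let $N_{\rm opt}$ be the least number of products with which some algorithm achieves an error of at most $t$, with probability at least $1-\delta$, on each matrix in $\mathcal A(\M\sigma)$.

\begin{corollary}\label{c_cost}
Let $0<\delta\le1/2$ and $t>0$.
\begin{enumerate}
\item For every $0<\eta<1$ there is a $C=C(\eta)$ such that, if $m/\delta\ge C$ and $N\ge C\ln(2m/\delta)$, then every $\M A\in\mathcal A(\M\sigma)$ satisfies $\err_m\le(1+\eta)\sqrt{2\Gamma_m/N}$ with probability at least $1-\delta$.
\item Let $m_*$ be the smallest integer $m\ge\ln(2/\delta)$ with $\Gamma_m\le mt^2$. There are absolute constants $c_1,c_2>0$ such that
\[
c_1m_*\le N_{\rm opt}+\ln(2/\delta)\le c_2m_*,
\]
and the corrected estimator attains the upper bound.
\end{enumerate}
\end{corollary}

\begin{proof}
For part 1, apply Theorem~\ref{t_corr} with $\eta/3$ in place of $\eta$, and with the tolerance $(1+\eta)\sqrt{2\Gamma_m/N}$. If $\Gamma_m=0$, let the tolerance tend to zero instead. Since $(1-\eta/3)(1+\eta)\ge1$, the first term is at most
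\[
4\sum_{i>m}(\delta/i)^{1+\eta}\le\frac{4\delta}\eta\left(\frac\delta m\right)^\eta.
\]
For large $C$, both terms are at most $\delta/2$.

For the upper bound in part 2, use part 1 with $\eta=1/2$. Take $m$ to be a large absolute multiple of $m_*$, and $N$ a large absolute multiple of $m$. The hypotheses hold because $\ln(2m/\delta)\le2m$, and the error is at most $t$ because $\Gamma_m\le m_*t^2$.

For the lower bound, use Theorem~\ref{t_lower} with $\eta=1/4$, $N=N_{\rm opt}+1$ and $m=\lceil C(N+\ln(2/\delta))\rceil$. It shows that $t\ge\frac34\sqrt{2\Gamma_m/N}$. Hence $\Gamma_m\le Nt^2\le mt^2$, and $m_*\le m$.
\end{proof}

Part 1 and Theorem~\ref{t_lower} have the same leading constant. Apart from the $2m$ additional products, they differ only in the cutoff $m$, which can be a small multiple of $N$ in the upper bound and is a large multiple in the lower bound. The special case $\sigma_i^2=1/i$, with $\delta$ fixed, recovers the order $\min\{n,\sqrt{\ln(1/t)}/t\}$ from \cite{LMVZ26}.

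\section{Illustrative examples}\label{s_ex}
We compare $N_*$ with the sufficient amount that follows from \eqref{e_his},
\[
N_{\rm HIS}\equiv\left(\frac{2K_1}{t^2}+\frac{2K_2}{3t}\right)\ln(8d/\delta).
\]

\paragraph{Identity plus rank one.}
Let $\M A=\M I+\theta\M e\M e^\top$, where $\theta>0$ and $\M e$ is the vector of ones. This is a test matrix in \cite{HIS23}. All column norms of $\M B$ equal $\sigma\equiv\theta\sqrt{n-1}$.

For $s=1$ we have $\Gamma=\sigma^2\ln(n/\delta)$ and $H=\sigma\ln(n/\delta)$. If $t/\sigma$ is small and $n$ is large, then $N_*=(1\pm\eta)\,2(\sigma/t)^2\ln(n/\delta)$. Since $K_2=\sigma\sqrt{n-1}$, the ratio $N_{\rm HIS}/N_*$ grows like $\sqrt n$ for fixed $t/\sigma$.

Furthermore $W_1\le2\theta\sqrt{n/N}$, so Theorem~\ref{t_mom} shows that $\E[\err]$ is of order $\sigma\min\{1,\sqrt{\ln(n)/N}\}$. For fixed $N$ and $n\to\infty$ the ratio $\E[\err]/\sigma$ stays bounded, whereas the union bound only yields the order $\sqrt{\ln n}$. In particular, the restriction $\sigma_i\ge Ct$ in Theorem~\ref{t_std} cannot be removed.

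For $s\ge2$ and $t=\epsilon(1+\theta)$ we have $g_i\le\sqrt{2sv_i}$ and $t\le\epsilon\sqrt{2v_i/s}$, hence $tH\le2\epsilon\Gamma$. For small $\epsilon$ and large $n$, uniformly in $s$ and $\theta$,
\[
N_*=(1\pm\eta)\,\frac2{\epsilon^2}\left(s-1+\frac{(n-1)\theta^2}{(1+\theta)^2}\right)\ln(n/\delta).
\]
This proves and quantifies the loss of accuracy with increasing sparsity that was observed experimentally in \cite{HIS23}.

\paragraph{Slowly decaying blocks.}
Let $s=1$, and let $\M B$ be block diagonal with $n/2$ blocks of order 2, where block $l$ has offdiagonal elements $(\ln(el))^{-1/2}$. For $\delta<1/2$ we get $\Gamma=\ln(2/\delta)$, while $d\ge n/\ln(en)$. For fixed $t$ and $\delta$, Theorem~\ref{t_std} shows that $N_*$ is bounded independently of $n$, while $N_{\rm HIS}$ grows like $\ln n$.

\section{Conclusion and future work}
The normwise error of the Rademacher estimator is governed by the sorted variances of the individual elements. We determined the resulting sampling amount with its leading constant, and the extent to which adaptive algorithms can do better. Several questions remain open. For $s\ge2$ our lower bound covers only the range $v_i\ge Cg_it$, and we have no counterpart of Theorem~\ref{t_mom}. The constants $C(\eta)$ have not been optimized, and Corollary~\ref{c_cost} leaves an additive gap of order $\ln(2/\delta)$. The optimality in section~\ref{s_opt} refers to classes defined by column norms. It would be interesting to find equally sharp results for classes with more structure, such as sparse columns or low numerical rank.

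\begin{thebibliography}{99}

\bibitem{Ams26}
N.~Amsel, T.~Chen, F.~Duman Keles, D.~Halikias, C.~Musco, and C.~Musco.
Fixed-sparsity matrix approximation from matrix-vector products.
\emph{SIAM J. Matrix Anal. Appl.}, 2026. arXiv:2402.09379.

\bibitem{BN22}
R.~A. Baston and Y.~Nakatsukasa.
Stochastic diagonal estimation: probabilistic bounds and an improved algorithm, 2022. arXiv:2201.10684.

\bibitem{BKS07}
C.~Bekas, E.~Kokiopoulou, and Y.~Saad.
An estimator for the diagonal of a matrix.
\emph{Appl. Numer. Math.}, 57:1214--1229, 2007.

\bibitem{DM23}
P.~Dharangutte and C.~Musco.
A tight analysis of Hutchinson's diagonal estimator.
In \emph{Symposium on Simplicity in Algorithms}, 2023. arXiv:2208.03268.

\bibitem{ETW24}
E.~N. Epperly, J.~A. Tropp, and R.~J. Webber.
XTrace: Making the most of every sample in stochastic trace estimation.
\emph{SIAM J. Matrix Anal. Appl.}, 45(1), 2024.

\bibitem{HIS23}
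E.~Hallman, I.~C.~F. Ipsen, and A.~K. Saibaba.
Monte Carlo methods for estimating the diagonal of a real symmetric matrix.
\emph{SIAM J. Matrix Anal. Appl.}, 44(1), 2023. Theorem numbers refer to arXiv:2202.02887.

\bibitem{LT91}
M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{LMVZ26}
C.~Liaw, A.~Mehta, G.~Velegkas, and F.~Zhou.
Sketching language models for context attribution, 2026. arXiv:2611.17313.

\bibitem{Lov66}
L.~Lov\'asz.
On decomposition of graphs.
\emph{Studia Sci. Math. Hungar.}, 1:237--238, 1966.

\bibitem{SER18}
M.~Simchowitz, A.~El Alaoui, and B.~Recht.
Tight query complexity lower bounds for PCA via finite sample deformed Wigner law.
In \emph{ACM Symposium on Theory of Computing}, 2018.

\bibitem{vH17}
R.~van Handel.
On the spectral norm of Gaussian random matrices.
\emph{Trans. Amer. Math. Soc.}, 369:8161--8178, 2017.

\bibitem{Ver18}
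R.~Vershynin.
\emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{Yao21}
Z.~Yao, A.~Gholami, S.~Shen, M.~Mustafa, K.~Keutzer, and M.~W. Mahoney.
ADAHESSIAN: An adaptive second order optimizer for machine learning.
In \emph{AAAI Conference on Artificial Intelligence}, 2021.

\end{thebibliography}
\end{document}
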